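# Regularized Backtracking Algorithms for Monotone Inverse Variational Inequalities: One Logarithm in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

For monotone Lipschitz stochastic inverse variational inequalities (SIVIs) in $\mathbb R^n$, Smith, Alizadeh and Jalilzadeh reach expected squared residual $\epsilon$ with $O(\epsilon^{-2})$ iterations and $O(\epsilon^{-4-2\delta})$ oracle calls. Recent methods for monotone equations and inclusions need $\epsilon^{-1}$ times the square or cube of a logarithm. We propose a backtracking method that uses $O(LD/\sqrt\epsilon)$ iterations and
$$O\Big(\frac{LD}{\sqrt\epsilon}+\frac{\nu^2}{\epsilon}\,\ell_\epsilon\min\{n,\ell_\epsilon\}\Big),\qquad \ell_\epsilon=\ln(2+LD/\sqrt\epsilon),$$
oracle calls. Here $L$ is the Lipschitz constant, $D$ bounds the initial distance to a solution, and $\nu^2$ bounds the variance. In every fixed dimension the oracle complexity is therefore $\Theta(\epsilon^{-1}\log(1/\epsilon))$. We also prove that, for martingale-difference noise, the stochastic term is optimal in every dimension up to a factor $O(\ln^3\ell_\epsilon)$.

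## 1 Introduction

Inverse variational inequalities model the choice of a control whose equilibrium response must meet given constraints. Let $X\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $F(x)=\mathbb E[G(x,\xi)]$. The problem is to find $x^*$ such that
$$F(x^*)\in X,\qquad \langle y-F(x^*),x^*\rangle\ge0\quad\forall y\in X.\tag{SIVI}$$
Accuracy is measured by the residual $H(x,\eta)=F(x)-\mathbf P_X(F(x)-\eta x)$, with $\eta>0$. An $\epsilon$-solution has expected squared residual at most $\epsilon$. For monotone Lipschitz $F$, the main theorem of Smith, Alizadeh and Jalilzadeh [1] gives $\min_{k<T}\mathbb E\|H(x_k,\eta_k)\|^2=O(T^{-1/2})$ using $O(T^{2+\delta})$ samples.

An SIVI is a monotone inclusion, so results on inclusions are the proper benchmark. Recursive regularization [2] gives $\tilde O(\epsilon^{-1})$ oracle calls for minimax problems [3] and constrained variational inequalities [4, 5]. For general inclusions, Lee and Kim [6] obtain expected squared residual $O(L^2D^2/N^2+\nu^2\log^3N/N)$ from $N$ calls. The cube has been lowered to a square for nonexpansive maps [7] and for monotone Lipschitz samples [8], and a square is reported for monotone equations in [9]. A logarithm-free bound is known under a stronger oracle, with reusable samples and Lipschitz noise [6]. For the oracle considered here, the lower bound of Foster et al. [10] has one logarithm. To our knowledge, no method was known to attain it, even in $\mathbb R^2$.

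### 1.1 Applications

In the road-pricing model of [1], $n$ is the number of tolled links. In its commodity model, $n$ is the number of taxed markets. Thus $n$ counts controls and can be small even when the underlying network is large, while each sample requires an observation or a simulation of that network. This motivates asking how the sample complexity depends on $n$.

### 1.2 Contribution

Under the problem and noise assumptions of [1], we prove the following.

1. With $O(T)$ iterations and $O(N)$ samples, where $N\ge T$, our method returns a point $\hat x$ satisfying
$$\mathbb E\Big[\sup_{\eta>0}\|H(\hat x,\eta)\|^2\Big]=O\Big(\frac{L^2D^2}{T^2}+\frac{\nu^2\log T\,\min\{n,\log T\}}{N}\Big).$$
This is never worse in order than the squared-logarithm bounds, and it is better when $n=o(\log T)$.
2. In each fixed dimension, the resulting oracle complexity is optimal up to a constant as $\epsilon\to0$.
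3. The factor $\min\{n,\ell_\epsilon\}$ is necessary up to a power of $\log\log(1/\epsilon)$.

Our subproblems are solved by stochastic mirror-prox [11], and our initial descent is a form of recursive regularization. The backtracking walk follows the idea of Feige et al. [12]. Setting aside directions in which little uncertainty remains has a precedent in multidimensional search [13]. The new parts are the dimension-reduction rule with its trace potential, the weighting of the walk, and the dimension-dependent lower bound.

## 2 Preliminaries

**Notation.** $B_r(z)$ is a closed Euclidean ball, $\mathbf P$ denotes projection, and $\iota$ denotes an indicator function. The letter $C$ stands for absolute constants.

**Assumption 1.** There is $\nu>0$ with the following property. If $B$ samples are drawn at a point determined by the history $\mathcal F$, the error $w$ of their average satisfies $\mathbb E[w\mid\mathcal F]=0$ and $\mathbb E[\|w\|^2\mid\mathcal F]\le\nu^2/B$.

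**Assumption 2.** $F$ is monotone and $L$-Lipschitz on $\mathbb R^n$, and (SIVI) has a solution within distance $D$ of $x_0$.

Define
$$\phi(x)=\sup_{y\in X}\langle-y,x\rangle,\qquad A=F+\partial\phi,\qquad \mathcal R(x)=\operatorname{dist}(0,A(x)).$$
An affine subspace $U$ with direction space $V$ is *admissible* if it meets $\operatorname{ri}\operatorname{dom}\phi$. In that case the sum rule [15, Theorem 23.8] shows that the maximal monotone operator $A_U=F+\partial(\phi+\iota_U)$ equals $A+V^\perp$ on $U$.

Let $J_t^U=(I+tA_U)^{-1}$, and omit $U$ when $U=\mathbb R^n$. Both $J^U_t$ and $I-J^U_t$ are nonexpansive [16]. If $g\in A_U(x)$, then $x=J_t^U(x+tg)$, and hence
$$\|z-J_t^U(z)\|\le\|z-x\|+t\|g\|.\tag{1}$$

For $z\in U\cap\operatorname{dom}\phi$ and $r>0$, let $J^\circ(z)$ be the unique zero of $F+\partial\psi$, where
$$\psi=\phi+\tfrac1{2t}\|\cdot-z\|^2+\iota_{U\cap B_{4r}(z)}.\tag{2}$$
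If either $J^\circ(z)$ or $J_t^U(z)$ lies in the interior of $B_{4r}(z)$, the ball constraint is inactive and the two points coincide.

An *iteration* consists of at most two batch evaluations and two proximal steps. The next lemma supplies two subroutines. Its expectations are conditional on the history at the time of the call.

**Lemma 1.**

(i) For $0<\zeta\le1$ and $B>0$, there is a routine $\mathsf{Prox}(z,t,\zeta,B)$ that uses $M=O((1+Lt)\ln(2/\zeta))$ iterations and $O(M+B)$ samples and returns $y$ with
$$\mathbb E\|y-J_t(z)\|^2\le\zeta\|z-J_t(z)\|^2+12t^2\nu^2/B.$$

(ii) Let $U$ be admissible, $z\in U\cap\operatorname{dom}\phi$, and $r=\rho t$ with $\rho>0$. There is a routine $\mathsf{Local}(z)$ that uses $M$ iterations of batch size $B$ and returns $y\in U\cap\operatorname{dom}\phi$. For a random *error* $s\ge0$, it satisfies
$$\|y-J^\circ(z)\|^2\le2sr^2,\tag{3}$$
$$\langle g,y-x\rangle\le(8+s)\rho r\quad\text{for all }x\in U\cap B_{4r}(z),\ g\in A(x),\tag{4}$$
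$$(\mathbb Es^2)^{1/2}\le16Lt/M+30\nu/(\rho\sqrt{MB}).\tag{5}$$

*Proof.* See Appendix A. ∎

The next lemma chooses the hyperplane used to remove a dimension.

**Lemma 2.** Let $\Psi\succeq0$ have range $V$, and let $u\in V$ be a unit vector. There are $\alpha>0$, a hyperplane $V'$ of $V$, and $\Psi'\succeq0$ with range $V'$ such that
$$\Psi\preceq\Psi'+\alpha uu^\top,\qquad\operatorname{tr}\Psi'=\operatorname{tr}\Psi-\alpha/2,\qquad\|\mathbf P_{V'}u\|^2\le1/2.$$

*Proof.* The function $\tau\langle u,(\Psi+\tau I)^{-1}u\rangle$ increases continuously from $0$ to $1$ on $\tau>0$. Choose $\tau$ where it equals $1/2$, and set
$$d=\tau(\Psi+\tau I)^{-1}u\in V,\qquad\alpha=2\tau,\qquad V'=V\cap d^\perp.$$
Since $0\preceq\tau(\Psi+\tau I)^{-1}\preceq I$, we have $\|d\|^2\le\langle d,u\rangle=1/2$. Thus $\|\mathbf P_{V'}u\|^2=1-\langle d,u\rangle^2/\|d\|^2\le1/2$.

Next, $(\Psi-\alpha uu^\top)d=-\tau d$. The matrix $\Psi-\alpha uu^\top$ is positive definite on $V\cap u^\perp$, so all its other eigenvalues on $V$ are positive. Take $\Psi'=\Psi-\alpha uu^\top+\tau dd^\top/\|d\|^2$. ∎

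## 3 Proposed Method

We first relate (SIVI) to the operator $A$.

**Proposition 1.** The solutions of (SIVI) are the zeros of $A$. Moreover:

(i) $\|H(x,\eta)\|\le\mathcal R(x)$ for every $\eta>0$.

(ii) $\|H(a,L)\|\le\|g\|+2L\|a-x\|$ whenever $g\in A(x)$.

(iii) Let $\hat F=F(x)+w$ and $\hat H=\hat F-\mathbf P_X(\hat F-Lx)$. Then $\|\hat H-H(x,L)\|\le\|w\|$ and $\mathcal R(x-\hat H/L)\le2\|\hat H\|+\|w\|$.

*Proof.* We have $-y\in\partial\phi(x)$ exactly when $y$ minimizes $\langle\cdot,x\rangle$ over $X$, or equivalently when $y=\mathbf P_X(y-\eta x)$. This identifies the zeros of $A$.

The map $(v,x)\mapsto v-\mathbf P_X(v-\eta x)$ is nonexpansive in $v$ and $\eta$-Lipschitz in $x$, and it vanishes when $-v\in\partial\phi(x)$. This gives (i), (ii) and the first part of (iii).

Finally, put $y=\hat F-\hat H$ and $x^+=x-\hat H/L$. Then $y=\mathbf P_X(y-Lx^+)$, so $\mathcal R(x^+)\le\|F(x^+)-y\|\le2\|\hat H\|+\|w\|$. ∎

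Fix integers $N\ge T\ge2$, and put $\ell=\lceil\log_2T\rceil$ and $t_j=2^{-j}T/L$. A *descent with $k$ stages* is the recursion
$$z_0=x_0,\qquad z_{j+1}=\mathsf{Prox}(z_j,t_j,2^{-j},N/k),\quad 0\le j<k.\tag{6}$$
With $k=\ell$, each stage adds about $\nu^2\ell/N$ to the squared residual. This accumulation produces the second logarithm.

To prevent it, we keep the residual below a threshold and backtrack when the threshold is exceeded. If the residual stays near the threshold for two consecutive proximal steps, the component of $A$ along those steps is controlled near their midpoint. We then restrict the search to a hyperplane through the midpoint. At most $n$ such restrictions are in force at once, so at most $n$ errors accumulate.

For $n<\ell$, set
$$q=10^{-2},\quad\theta=q^4,\quad\delta=q^6,\quad\rho=\nu\sqrt{\ell/N},\quad m=\lceil\sqrt{\ell/n}\,\rceil,\quad K=400\ell.$$
Also set $M=\lceil(400/\delta^2)^2\,T/\ell\rceil$ and $B=\lceil N/T\rceil$.

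The search maintains a stack of *nodes* $(z,t,U,\Psi,\beta)$. A node has radius $r=\rho t$. A *pair* at a node is $a=\mathsf{Local}(z)$, $b=\mathsf{Local}(a)$, computed with the node's $t$ and $U$ and with the above $M$ and $B$. A *refined pair* uses $mM$ iterations in place of $M$.

Given a new center $z'$, write $\tilde\Psi=\Psi+2\beta r^{-2}(z'-z)(z'-z)^\top$. There are two kinds of children.

- The *plain child* has $z'=b$. It is the node $(z',qt,U,\tilde\Psi,2q^2\beta)$, with weight $1$.
- The *cut child* has $z'=(a+b)/2$. Apply Lemma 2 to $\tilde\Psi$ and $u=(a-b)/\|a-b\|$. The child is $(z',qt,z'+V',\Psi',q^2(2\beta+18\alpha))$, with weight $m(1+\alpha)$.

**Algorithm 1: Backtracking search.**

Start with the root $(z,t,\mathbb R^n,I,0)$, where $z\in\operatorname{dom}\phi$ and $Lt\le T/\ell$. Repeat the following for $K$ rounds, and fail if no point has been returned.

1. Toss a coin with heads probability $1/m$. Fail if more than $3K/m$ heads have occurred. Compute a pair $(a,b)$ at the top node.
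2. If $\|z-a\|>(1+\delta)r$, remove the top node with probability equal to the reciprocal of its weight. The root is never removed.
3. Otherwise, if $Lt>1$ and $\|a-b\|\le(1-\theta)r$, push the plain child.
4. Otherwise, on heads, replace $(a,b)$ by a refined pair. If this pair satisfies $\|z-a\|\le2r$, then:
   - when $Lt\le1$, return $a$ with probability $1/(1+n)$;
   - when $Lt>1$ and $2r/3\le\|a-b\|\le2r$, push the cut child with probability $1/(1+\alpha)$.

**Algorithm 2: Regularized backtracking method.**

1. If $n<\ell$, run (6) with $k=\lceil\log_2\ell\rceil$. Set $z=\mathsf{Prox}(z_k,t_k,1/\ell,N)$ and $h=(z_k-z)/t_k$. Run Algorithm 1 from $(z,t_k)$ with $G-h$ in place of $G$. Its output, if any, is a candidate.
2. Run (6) afresh with $k=\ell$. The point $z_\ell$ is a candidate.
3. At each candidate $x$, form $\hat H$ from $N$ new samples. For a candidate with the smallest $\|\hat H\|$, return $\hat x=x-\hat H/L$.

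## 4 Convergence Analysis

Assumptions 1 and 2 hold throughout. We begin with the descent.

**Lemma 3.** For $1\le k\le\ell$, the descent (6) uses $O(T)$ iterations and $O(N)$ samples. With $p_j=J_{t_j}(z_j)$ and $g_j=(z_j-p_j)/t_j\in A(p_j)$,
$$\mathbb E\|g_k\|^2\le e^8\big(L^2D^2/T^2+48\nu^2k^2/N\big).$$

*Proof.* The cost follows from Lemma 1(i) and $\sum_{j<k}(1+2^{-j}T)(j+1)=O(T)$. By (1), $\|g_0\|\le LD/T$.

Let $e_j=(z_{j+1}-p_j)/t_j$ and $v=g_{j+1}-g_j$. Since $p_{j+1}-p_j=t_{j+1}(2e_j-g_{j+1})$, monotonicity gives $\langle v,g_{j+1}\rangle\le2\langle v,e_j\rangle$. Therefore
$$\|g_{j+1}\|^2-\|g_j\|^2\le4\langle v,e_j\rangle-\|v\|^2\le4\|e_j\|^2.$$
Lemma 1(i) now gives $\mathbb E\|g_{j+1}\|^2\le(1+2^{2-j})\mathbb E\|g_j\|^2+48\nu^2k/N$. Iterate, using $\prod_j(1+2^{2-j})\le e^8$. ∎

The next three lemmas concern Algorithm 1. They do not require $A$ to have a zero, so they apply to $A-h$. The error of a pair is the larger of its two errors $s$.

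**Lemma 4.** At every node, $U$ is admissible, $z\in U\cap\operatorname{dom}\phi$, and $\Psi\succeq0$ has range $V$. Let $i$ index the cut nodes on the stack up to and including this node, and let $s_i$ be the error of the pair that created cut $i$. Then
$$\operatorname{tr}\Psi+20\beta+\tfrac14\sum_i\alpha_i\le n.\tag{7}$$
Moreover, for all $x\in U\cap B_{4r}(z)$ and $g\in A(x)$,
$$\|g\|^2\le18\rho^2\sum_i\alpha_i(8+s_i)^2+\langle g,\Psi g\rangle+\beta\frac{\langle g,x-z\rangle^2}{r^2}.\tag{8}$$

*Proof.* All claims hold at the root. Consider a child, marked by primes, and put $\alpha=0$ if it is plain.

Its center lies in $U'\cap\operatorname{dom}\phi$. The range statement follows from $z'-z\in V$ and Lemma 2. For a cut, $a$ and $b$ lie strictly on opposite sides of $U'$ in $U$. Take $p\in U\cap\operatorname{ri}\operatorname{dom}\phi$. Either $p\in U'$, or one of the open segments $(p,a)$ and $(p,b)$ crosses $U'$. These segments lie in $\operatorname{ri}\operatorname{dom}\phi$, so $U'$ is admissible.

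For either kind of child, $\|z'-z\|\le3r$. Hence
$$\operatorname{tr}\Psi'+20\beta'\le\operatorname{tr}\Psi+18\beta-\tfrac\alpha2+20q^2(2\beta+18\alpha)\le\operatorname{tr}\Psi+20\beta-\tfrac\alpha4,$$
which proves (7).

Now let $x\in U'\cap B_{4qr}(z')$. Then $x\in B_{4r}(z)$, so the parent's inequality (8) applies. Its last two terms sum to at most
$$\langle g,\tilde\Psi g\rangle+2\beta\langle g,x-z'\rangle^2/r^2.$$
This settles the plain case.

For a cut, we also have $x\in B_{4r}(a)$. Applying (4) to both $a$ and $b$ gives
$$\tfrac12|\langle g,a-b\rangle|\le(8+s)\rho r+|\langle g,x-z'\rangle|.$$
Since $\|a-b\|\ge2r/3$,
$$\langle g,u\rangle^2\le18(8+s)^2\rho^2+18\langle g,x-z'\rangle^2/r^2.$$
Combining this with $\tilde\Psi\preceq\Psi'+\alpha uu^\top$ proves (8) for the child. ∎

Call a node *good* if $\|z-J_t^U(z)\|\le r$, and *bad* otherwise. Call a pair *accurate* if its error is at most $\delta^2/2$. By (5) and the parameter choices,
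$$(\mathbb Es^2)^{1/2}\le\delta^2/8\ \text{ for an ordinary call},\qquad(\mathbb Es^2)^{1/2}\le\delta^2/(8\sqrt m)\ \text{ for a refined call}.\tag{9}$$
Thus every pair is accurate with conditional probability at least $7/8$.

**Lemma 5.** Suppose the first pair of a round is accurate.

(i) If step 2 applies, the top node is bad.

(ii) If step 3 applies, the plain child is good.

(iii) If step 4 applies and the refined pair is accurate, that pair passes the distance checks. When $Lt>1$, its cut child is good.

*Proof.* Put $J=J_t^U$, $a^*=J(z)$ and $b^*=J(a^*)$. At a good node $J^\circ(z)=a^*$, so (3) gives $\|z-a\|\le(1+\delta)r$. This proves (i).

In the other two cases $\|z-J^\circ(z)\|\le(1+2\delta)r$. Hence $J^\circ(z)=a^*$, and (1) gives
$$\|a^*-b^*\|\le\|z-a^*\|\le(1+2\delta)r.$$
Every accurate pair at this node then has $\|a-a^*\|\le\delta r$ and $\|a-J(a)\|\le(1+3\delta)r$. Consequently $J^\circ(a)=J(a)$ and $\|b-b^*\|\le2\delta r$.

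For (ii), apply (1) to $(a^*-b^*)/t\in A_U(b^*)$:
$$\|b-J^U_{qt}(b)\|\le2\delta r+q(1-\theta+3\delta)r\le qr.$$

For (iii), the case $Lt\le1$ is immediate. Suppose $Lt>1$, and put $p=(z-a^*)/r$ and $p'=(a^*-b^*)/r$. Then $\rho p\in A_U(a^*)$ and $\rho p'\in A_U(b^*)$. The first pair shows that $\|p'\|\ge1-\theta-3\delta$. Monotonicity gives $\langle p-p',p'\rangle\ge0$, so
$$\|p-p'\|^2\le\|p\|^2-\|p'\|^2\le4\theta=4q^4.$$
From now on $(a,b)$ is the refined pair. It satisfies $\|(a-b)/r-p'\|\le3\delta$ and therefore passes the checks.

By Lemma 2, the segment $[a,b]$ crosses $U'$ at its midpoint $z'$, at an angle of at least $\pi/4$. Thus $[a^*,b^*]$ meets $U'$ at some $c=\lambda a^*+(1-\lambda)b^*$, and $\|c-z'\|\le(2+2\sqrt2)\delta r\le5\delta r$.

Let $x=J_{qt}^{U'}(c)$ and $v=(c-x)/(qr)\in V'$. There is $g\in A(x)$ with $\mathbf P_{V'}g=\rho v$. Put $\bar p=\lambda p+(1-\lambda)p'$. Averaging two monotonicity inequalities for $A_U$, as in the transportation formula of [14], gives
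$$\begin{aligned}0&\le\lambda\langle g-\rho p,x-a^*\rangle+(1-\lambda)\langle g-\rho p',x-b^*\rangle\\&=-q\rho r\langle v-\bar p,v\rangle+\lambda(1-\lambda)\rho r\langle p-p',p'\rangle.\end{aligned}$$
Also $\|\mathbf P_{V'}\bar p\|\le(1+5\delta)/\sqrt2+3\delta+2q^2\le3/4$. It follows that $\|v\|^2\le\frac34\|v\|+q$, so $\|v\|\le4/5$. Finally,
$$\|z'-J_{qt}^{U'}(z')\|\le\tfrac45qr+5\delta r\le qr.\qquad∎$$

**Lemma 6.** Algorithm 1 uses $O(T)$ iterations and $O(N)$ samples. Moreover:

(i) If the root is good, it fails with probability at most $2n/\ell$.

(ii) For any root, a returned point $a$ lies within $\rho/L$ of a point $x$ with some $g\in A(x)$ such that $\mathbb E[\|g\|^2\mathbf 1_{\rm return}]\le Cn\rho^2$.

*Proof.* There are at most $K$ ordinary pairs and $3K/m$ refined pairs. They use at most $8KM=O(T)$ iterations of batch size $B$.

(i) Ignore the cap on heads for now. Let $\Phi$ be the total weight of the good non-root nodes on the stack minus that of the bad ones. Count returning as pushing a good node of weight $m(1+n)$.

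The stack holds at most $\ell$ plain nodes and $n$ cuts, and (7) gives $\sum_i\alpha_i\le4n$. Since $mn\le2\ell$, we have $\Phi\le\ell+7mn\le15\ell$. Every weight is at most $W=5mn$.

Let $\Delta$ be the change of $\Phi$ in one round. The acceptance probabilities ensure $\mathbb E|\Delta|\le1$ conditional on the past and the first pair. If that pair is accurate, Lemma 5 gives conditional mean $1$ in steps 2 and 3, and at least $7/8-1/8$ in step 4. Thus, conditional on the past,
$$\mathbb E\Delta\ge\tfrac78\cdot\tfrac34-\tfrac18\ge\tfrac12,\qquad\mathbb E\Delta^2\le W,\qquad|\Delta|\le W.$$
For $\lambda=1/(4W)$, this implies $\mathbb Ee^{-\lambda\Delta}\le1-\lambda/2+\lambda^2W=1-\lambda/4$. The probability of no return in $K$ rounds is therefore at most
$$\exp(15\lambda\ell-\lambda K/4)=\exp\big(-85\ell/(20mn)\big)\le e^{-m},$$
where we used $m^2n\le4\ell$. By Chernoff's bound, the cap on heads is exceeded with probability at most $e^{-K/m}\le e^{-m}$. Finally, $2e^{-m}\le2/m^2\le2n/\ell$.

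(ii) Suppose $a$ is returned from a refined pair with error $s$. The maximal monotone operator $F+\partial(\phi+\iota_{U\cap B_r(a)})$ has bounded domain, so it has a zero $x$. We have $\|x-a\|\le r\le\rho/L$ and $\|x-z\|\le3r$.

Points of $U\cap\operatorname{ri}\operatorname{dom}\phi$ approach $a$, so the sum rule applies. It gives $g\in A(x)$ with $\mathbf P_Vg=\mu(a-x)$, where $\mu\ge0$ and $\mu=0$ unless $\|x-a\|=r$. By (4),
$$r\|\mathbf P_Vg\|=\langle g,a-x\rangle\le(8+s)\rho r.$$
By (7), the last two terms of (8) sum to at most $(\operatorname{tr}\Psi+9\beta)\|\mathbf P_Vg\|^2\le n(8+s)^2\rho^2$. Count the return as one more index $i$, with $\alpha_i=n$. Then
$$\|g\|^2\le18\rho^2\sum_i\alpha_i(8+s_i)^2\le36\rho^2\Big(320n+\sum_i\alpha_is_i^2\Big).$$

Enlarge the last sum to include every cut ever pushed, even those later removed. A round computes a refined pair with probability at most $1/m$, and accepts it with probability at most $1/(1+\alpha)$. By (9), its expected contribution is at most $1/m^2$. The expected sum is thus at most $K/m^2\le400n$. ∎

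We can now prove the main result.

**Theorem 1.** Suppose Assumptions 1 and 2 hold, let $N\ge T\ge2$, and let $\ell=\lceil\log_2T\rceil$. Algorithm 2 always uses at most $CT$ iterations and $CN$ oracle calls, and
$$\mathbb E\Big[\sup_{\eta>0}\|H(\hat x,\eta)\|^2\Big]\le\mathbb E\,\mathcal R(\hat x)^2\le C\Big(\frac{L^2D^2}{T^2}+\frac{\nu^2\,\ell\min\{n,\ell\}}{N}\Big).$$

*Proof.* The cost follows from Lemmas 1, 3 and 6. Put $\rho^2=\nu^2\ell/N$ and $\Gamma=L^2D^2/T^2+\rho^2$.

Since $Lt_\ell\le1$, Proposition 1(ii) gives $\|H(z_\ell,L)\|\le3\|g_\ell\|$ in step 2. By Lemma 3, conditional on everything in step 1,
$$\mathbb E\|H(z_\ell,L)\|^2\le C(L^2D^2/T^2+\ell\rho^2).\tag{10}$$
Let $Y$ be the smallest value of $\|H(x,L)\|$ among the candidates. Proposition 1(iii) gives $\mathcal R(\hat x)\le2Y+3\max\|w\|$, where the maximum is over the at most two batch errors of step 3. Hence
$$\mathbb E\,\mathcal R(\hat x)^2\le8\,\mathbb EY^2+36\nu^2/N.$$
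If $n\ge\ell$, (10) completes the proof.

Suppose $n<\ell$, and consider step 1. Put $e=g_k-h=(z-p_k)/t_k$. Since $k^2\le C\ell$, Lemmas 1 and 3 give
$$\mathbb E\|e\|^2\le C\Gamma/\ell,\qquad\mathbb E\|h\|^2\le C\Gamma.$$
The resolvent of $A-h$ at $z$ is $J_{t_k}(z+t_kh)=p_k$. The root is therefore good exactly when $\|e\|\le\rho$. By Markov's inequality and Lemma 6(i),
$$\mathbb P(\text{failure})\le C\Gamma/(\ell\rho^2)+2n/\ell.$$
Together with (10), this gives $\mathbb E[Y^2\mathbf 1_{\rm failure}]\le C(\Gamma+n\rho^2)$.

If the search returns $a$, Lemma 6(ii), applied to $A-h$, and Proposition 1(ii) give $Y\le\|g\|+\|h\|+2\rho$. Thus $\mathbb E[Y^2\mathbf 1_{\rm return}]\le C(\Gamma+n\rho^2)$ as well. ∎

**Corollary 1.** For $0<\epsilon\le L^2D^2$, an $\epsilon$-solution can be computed with $O(LD/\sqrt\epsilon)$ iterations and
$$O\big(LD/\sqrt\epsilon+\nu^2\epsilon^{-1}\ell_\epsilon\min\{n,\ell_\epsilon\}\big)$$
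oracle calls.

*Proof.* Choose $T$, and then $N\ge T$, so that each term in Theorem 1 is at most $\epsilon/2$. ∎

**Remark 1.** The proof works for any proper closed convex $\phi$, with $H(x,\eta)=\eta\big(x-\operatorname{prox}_{\phi/\eta}(x-F(x)/\eta)\big)$. It therefore also covers constrained monotone variational inequalities.

**Remark 2.** Algorithm 2 does not use $D$, but unlike the method of [1] it uses $\nu$ and the budgets. Each proximal step of $\mathsf{Prox}$ is one projection onto $X$. Those of $\mathsf{Local}$ have an additional affine constraint and a ball constraint. They require no samples, but may cost more than a projection. The absolute constants are very large, and we make no claim about practical performance.

### 4.1 Lower Bounds

Take $X=\{0\}$ and $x_0=0$, so that $H(x,\eta)=F(x)$. Algorithms may be adaptive and randomized.

**Theorem 2.** There is an absolute constant $c>0$ such that the following holds for every $n\ge1$ and every $\epsilon$ below a threshold depending only on $LD$ and $\nu$. Suppose an algorithm makes at most $N$ oracle calls and returns an $\epsilon$-solution of every instance satisfying Assumptions 1 and 2. Then:

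(i) $N\ge c\,\nu^2\epsilon^{-1}\ell_\epsilon$, even if the samples are required to be i.i.d.

(ii) $N\ge c\,\nu^2\epsilon^{-1}\ell_\epsilon\min\{n,\ell_\epsilon\}/\ln^3\ell_\epsilon$.

Part (i) is the noisy binary search bound of [10]. We include a short proof to show that one dimension suffices. Part (ii) uses noise whose law depends on the history, as Assumption 1 permits both here and in [1].

*Proof.* (i) Let $b=2\sqrt\epsilon$ and $J=\lfloor LD/(2b)\rfloor$. Choose $j$ uniformly from $\{1,\dots,J\}$. Let the first coordinate of $F(x)$ be $Lx_1-2bj$ clipped to $[-b,b]$, and let the other coordinates be zero. The sets $I_j=\{x:\|F(x)\|<b\}$ are disjoint for different $j$. The oracle returns $F(x)/P$ with probability $P=b^2/\nu^2$, and zero otherwise.

Fix the randomness of the algorithm and of the oracle, and suppose at most $k=\lfloor\log_2J\rfloor-3$ calls are of the first kind. Until such a call lands in $I_j$, it has only two possible answers. The first such call, or output, that lands in $I_j$ therefore belongs to a set of fewer than $2^{k+1}$ points that does not depend on $j$. So the output lies in $I_j$ for at most $J/4$ values of $j$.

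If $NP\le k/4$, Markov's inequality shows that the supposition holds with probability at least $3/4$. Then $\mathbb E\|F(\hat x)\|^2\ge b^2/2>\epsilon$, a contradiction.

(ii) See Appendix B. ∎

## 5 Conclusions

In every fixed dimension, monotone Lipschitz SIVIs have oracle complexity $\Theta(\epsilon^{-1}\log(1/\epsilon))$, and this is attained with $O(\epsilon^{-1/2})$ iterations. Across all dimensions, the stochastic term is $\nu^2\epsilon^{-1}\ell_\epsilon\min\{n,\ell_\epsilon\}$ up to a factor $O(\ln^3\ell_\epsilon)$. We have not removed that factor, nor determined the optimal dependence on $n$ for i.i.d. samples.

## Appendix A: Proof of Lemma 1

For (i), let $\psi=\phi+\|\cdot-z\|^2/(2t)$. For (ii), use (2). Starting at $z$, with $\gamma\le1/(2L)$, iterate
$$y=\operatorname{prox}_{\gamma\psi}\big(x-\gamma(F(x)+w)\big),\qquad x^+=\operatorname{prox}_{\gamma\psi}\big(x-\gamma(F(y)+w')\big),$$
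where $w$ and $w'$ are the errors of two successive batches of equal size.

Test the optimality of $y$ at $x^+$, test that of $x^+$ at $p\in\operatorname{dom}\psi$, and add the two inequalities. Since $\psi$ is $1/t$-strongly convex and
$$2\gamma\langle F(y)-F(x),y-x^+\rangle\le\tfrac12\|y-x\|^2+\tfrac12\|y-x^+\|^2,$$
we obtain
$$2\gamma\big[\langle F(y),y-p\rangle+\psi(y)-\psi(p)\big]\le\|x-p\|^2-\kappa\|x^+-p\|^2-2\gamma\langle w',y-p\rangle+Z.\tag{11}$$
Here $\kappa=1+\gamma/t$ and
$$Z=\big(2\gamma\|w'-w\|\|y-x^+\|-\tfrac12\|y-x^+\|^2\big)_+\le2\gamma^2\|w'-w\|^2.$$

(i) Take $\gamma=\min\{t,1/(2L)\}$ and $p=J_t(z)$. The left side of (11) is then nonnegative. With batch size $B'$,
$$\kappa\,\mathbb E\|x^+-p\|^2\le\mathbb E\|x-p\|^2+4\gamma^2\nu^2/B'.$$
Run $M=\lceil\ln(2/\zeta)/\ln\kappa\rceil$ iterations and return the last $x^+$. In the $i$-th iteration from the end, use batch size $\lceil(\gamma/t)B\kappa^{-i/2}\rceil$. Since $\sum_{i\ge1}\kappa^{-i/2}\le3t/\gamma$, the noise contributes at most $12t^2\nu^2/B$, and at most $2M+6B$ samples are used.

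(ii) Put $\sigma=\nu/\sqrt B$ and $\gamma=\min\{1/(2L),r/(\sigma\sqrt M)\}$. Return the average $\bar y$ of $y_1,\dots,y_M$, and define $s\ge0$ by
$$s\rho r=\sup_{p\in\operatorname{dom}\psi}\big[\langle F(p),\bar y-p\rangle+\psi(\bar y)-\psi(p)\big].$$
Taking $p=J^\circ(z)$ and using strong convexity gives (3). Taking $p=x$, with the subgradient inequality for $\phi$ and $\|x-z\|^2/(2t)\le8\rho r$, gives (4).

Summing (11) and using monotonicity and convexity,
$$2\gamma Ms\rho r\le16r^2+\sum_kZ_k+2\gamma\Big|\sum_k\langle w'_k,y_k-z\rangle\Big|+8\gamma r\Big\|\sum_kw_k'\Big\|.$$
Each of the last two terms has $L^2$ norm at most $8\gamma r\sigma\sqrt M$.

The conditional mean of $Z_k$ is at most $4\gamma^2\sigma^2$. Since $\operatorname{dom}\psi$ has diameter at most $8r$, we also have $Z_k\le16\gamma r\|w'_k-w_k\|$. Its conditional second moment is thus at most $512\gamma^2r^2\sigma^2$. Splitting $\sum_kZ_k$ into its conditional means and a martingale bounds its $L^2$ norm by $4M\gamma^2\sigma^2+23\gamma r\sigma\sqrt M$. Therefore
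$$\rho r(\mathbb Es^2)^{1/2}\le\frac{8r^2}{\gamma M}+2\gamma\sigma^2+\frac{20r\sigma}{\sqrt M}\le\frac{16Lr^2}M+\frac{30r\sigma}{\sqrt M},$$
which is (5). ∎

## Appendix B: Proof of Theorem 2(ii)

Auxiliary symbols in this appendix are independent of those used above. We hide a sequence of targets at decreasing scales, each depending on the query's position at all earlier scales. The noise makes the earliest unknown target the hardest to observe.

Rescale so that $D=1$. Let $K^*=\lfloor c_0\ell_\epsilon/\ln\ell_\epsilon\rfloor$, where $c_0$ is a small absolute constant. By ignoring surplus coordinates, replace $n$ with $\min\{n,\lfloor K^*/4\rfloor\}$. Put $J=\lfloor K^*/n\rfloor\ge4$ and $K=Jn\ge K^*/2$. For small $\epsilon$, $K$ exceeds any required absolute constant.

**The operator.** Let $d=2K$. Choose a smooth $b:\mathbb R\to[0,1]$ supported in $[0,1]$ and equal to $1$ on $[\frac1{2d+2},1-\frac1{2d+2}]$, with first two derivatives $O(d^2)$. For $1\le l\le K$, define
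$$\Sigma_l(y)=\frac1{d+1}\sum_p\zeta_{l,p}\prod_{j=1}^db(y_j-p_j),\qquad p\in\bigcup_{k=0}^d\Big(\mathbb Z^d+\frac k{d+1}\mathbf 1\Big).$$
The coefficients $\zeta_{l,p}$ are independent and uniform on $[-1,1]$.

For each shift $k$, at most one product is nonzero. Each coordinate of $y$ prevents at most one shift from having a product equal to $1$, so some product equals $1$. Hence $|\Sigma_l|\le1$, and $\Sigma_l(y)$ has density at most $(d+1)/2$. It involves only coefficients with $\|p-y\|_\infty\le1$. Its partial derivatives of order at most two are $O(K^2)$.

Fix a smooth $\chi$ equal to $1$ on $[-2,2]$ and supported in $[-3,3]$, and put $\omega(v)=(\chi(v),v\chi(v))$. Fix an even convex $C^2$ function $h$ with $h(0)=0$, $h''>0$ on $[-3,3]$, and $h'=1$ on $[4,\infty)$. Let $M$ be a sufficiently large fixed power of $K$, and set
$$\tau=K^{-5},\qquad\Lambda=3K^2(M+6)/\tau,\qquad q=1/(K^6M\Lambda^2).$$

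*Level* $l$ belongs to the coordinate $i(l)\equiv l\pmod n$. For $x\in\mathbb R^n$, put $v_l=q^{-l}x_l$ for $l\le n$. For $l=1,\dots,K$, define recursively
$$y_l=\big(\Lambda^{l-j}\omega(v_j)\big)_{j<l},\qquad s_l=\Sigma_l(y_l),\qquad v_{l+n}=q^{-n}(v_l-s_l),$$
where $y_l$ is padded with zeros to length $d$. With $\delta=10\sqrt{\epsilon/n}$, let
$$f=\sum_{l=1}^{K+n}q^lh(v_l),\qquad F=\frac\delta{J+1}\nabla f,\qquad F_i^0=\frac\delta{J+1}\sum_{l:\,i(l)=i}h'(v_l).$$

To verify Assumption 2, differentiate along a unit vector $z$, writing dots for derivatives. Put $R_l=q^lv_l$, so that $R_{l+n}=R_l-q^ls_l$. Also put $Q=\sum_{j:|v_j|\le3}q^j\dot v_j^2$. The chain rule, Cauchy–Schwarz and $Mq\Lambda^2=K^{-6}$ give
$$q^l|\dot s_l|\le K^{-6}\sum_{j<l}|\dot R_j|,\qquad q^l|\ddot s_l|\le K^{-6}\Big(Q+\sum_{j<l}|\ddot R_j|\Big).$$
By induction, $|\dot R_l-z_{i(l)}|\le2K^{-4}$ and $|\ddot R_l|\le2K^{-5}Q$. The first bound gives $\|F-F^0\|\le\delta/K$. The second gives
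$$\ddot f=\sum_lq^lh''(v_l)\dot v_l^2+\sum_lh'(v_l)\ddot R_l\ge\Big(\min_{[-3,3]}h''-4K^{-4}\Big)Q\ge0.$$
The same formulas give $\ddot f\le CKq^{-2K}=K^{O(K)}$. Thus $F$ is monotone, and it is $L$-Lipschitz if $c_0$ is small enough. Finally, $f(x)\ge\|x\|_1-8q$ and $f(0)\le4Kq$, so $F$ has a zero in $B_1(0)$.

**Hits.** A level $l\le K$ is a *hit* at $x$ if $|v_l-s_l|\le\tau$, and a *near-hit* if $|v_l-s_l|\le2\tau$. After a non-hit, all later $v_j$ of that coordinate have the same sign and modulus at least $4$. In particular $\omega(v_j)=0$, and these later levels are not near-hits.

A coordinate with $m_i$ hits therefore has $|F_i^0|\ge\delta(J-2m_i-1)/(J+1)$. Summing over $i$, a point with at most $K/4$ hits satisfies
$$\|F(x)\|\ge\delta\sqrt n/5-\delta/K\ge\delta\sqrt n/6,\qquad\text{so}\qquad\|F(x)\|^2>2\epsilon.\tag{12}$$

For $j<l$, we have $\|y_j(x)-y_j(x')\|_\infty\le\|y_l(x)-y_l(x')\|_\infty/\Lambda$. The same bound holds for the difference of the $\omega(v_j)$. Moreover, $|v|\le2$ and $\|\omega(v)-\omega(v')\|_\infty\le\eta\le1/2$ imply $|v-v'|\le6\eta$. Since $\Sigma_j$ is $M$-Lipschitz in $\|\cdot\|_\infty$, we obtain the following property.

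**(P)** If $\|y_l(x)-y_l(x')\|_\infty\le3K^2$ and $j<l$, then $\|y_j(x)-y_j(x')\|_\infty\le1$. If also $j$ is a hit at $x$, it is a near-hit at $x'$.

**The oracle.** The oracle keeps a set of *disclosed* coefficients, initially empty. At $x$, level $l$ is *known* if all $\zeta_{l,p}$ with $\|p-y_l(x)\|_\infty\le1$ are disclosed, and *fresh* if none is. A *hole* is a level $l\le K$ that is not known although all earlier levels of its coordinate are known hits. Each coordinate has at most one hole. Number the holes in increasing order of level.

Let $P=n\delta^2(2+\ln n)/\nu^2$, which is at most $1$ for small $\epsilon$. Each call is independently an *event* with probability $P$. At an event, draw $k$ uniformly from $\{1,\dots,n\}$. Let $a$ be the level of the $k$-th hole, or $\infty$ if there is none. The answer is formed as follows.

- A coordinate $i$ without a hole receives $F_i^0(x)$.
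- The coordinate $i$ of the $j$-th hole receives $nF_i^0(x)/(Pj)$ at an event with $k\le j$, and zero otherwise.
- Independently, with probability $P/K^2$, the correction $(K^2/P)(F-F^0)(x)$ is added.

Given the coefficients and the past, the answer has mean $F(x)$ and variance at most
$$\sum_{j=1}^n\frac{n\delta^2}{Pj}+\frac{\delta^2}P\le\nu^2.$$
Thus Assumption 1 holds for every choice of coefficients.

After an event at $x$, the oracle considers each level $l$ that is at least $a$ or is not fresh. For each such level it discloses all $\zeta_{l,p}$ with $\|p-y_l(x)\|_\infty\le2$. We treat the algorithm's output as one final event, with $a=\infty$.

**Accidents are unlikely.** An *accident* is either a correction or an event at which a fresh level is a near-hit. We claim that, until the first accident, the oracle can be simulated by reading only the coefficients it discloses.

First, if a level $j$ is a hit at $x$ and is not known, then every later level is fresh at $x$. Otherwise, some $y_l(x)$ with $l>j$ is within $3$ of $y_l(x')$ for an earlier event $x'$. By (P), $j$ was a near-hit at $x'$. There was no accident, so $j$ was not fresh there and was disclosed. By (P) again, $j$ is known at $x$, a contradiction.

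The simulator finds the holes by scanning the levels in order and presuming that no hole is a hit. If this presumption is correct, so is the scan. If it first fails at level $j$, all $y_l$ with $l\le j+n$ are still computed correctly. The levels after $j$ are fresh, so by level $j+n-1$ every coordinate has reached a hole, a known non-hit, or its last level. In either case the simulator obtains the correct holes and the correct $F_i^0$ on the other coordinates.

At an event, it now knows $a$. It scans again, making the prescribed disclosures and treating fresh levels as non-hits. Absent an accident, this computes every $y_l$ correctly. A coordinate whose hole is reported has all its remaining levels disclosed, so its $F_i^0$ is available. This proves the claim.

In the simulation, unread coefficients remain independent and uniform. When the scan at an event reaches a fresh level, either $v_l$ is already determined or an earlier non-hit rules out a near-hit. In the first case, a near-hit has conditional probability at most $2\tau(d+1)$. A near-hit accident in the first $K^2$ events thus has probability at most $2K^3\tau(d+1)\le6/K$.

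**Many hits require many events.** Put $N_0=\lfloor10^{-5}nK\rfloor$ and $m=\lceil K/4\rceil$. Suppose there is no accident, at most $N_0$ events precede the output, and the output has hits $l_1<\dots<l_m$. Number the events in time order. Write $x^e$ and $a(e)$ for the point and the level of event $e$, and let $e_{m+1}$ be the output.

We construct events $e_1<\dots<e_m$ backwards so that $a(e_i)\le l_i$ and
$$\|y_{l_i}(x^{e_i})-y_{l_i}(x^{e_{i'}})\|_\infty\le3(e_{i'}-e_i)\le3K^2\qquad(i<i'\le m+1).\tag{13}$$
Suppose $e_{i+1}$ has been chosen. Level $l_i$ is a near-hit there, by hypothesis if $i=m$, and by (13) and (P) otherwise. So it is not fresh, and an earlier event $e$ disclosed it around a center within distance $3$. Either $a(e)\le l_i$, or the level was not fresh at $e$ and we step back again. This process ends at an event $e_i$ with $a(e_i)\le l_i$. The triangle inequality gives (13).

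Write $a_i=a(e_i)$. By (13) and (P), every level in $[a_i,l_i)$ is known at each later $e_{i'}$. Since $a_{i'}$ is a hole,
$$a_{i'}\notin[a_i,l_i)\qquad(i<i'\le m).$$
Given the $l_i$ and the earlier intervals, $a_i$ is therefore determined by the number of integers that $[a_i,l_i)$ newly covers. These numbers sum to at most $K$. Hence there are at most $2^K\binom{K+m}m\le8^K$ possible patterns $(l_i,a_i)_{i\le m}$.

An event selects any prescribed level with conditional probability at most $1/n$. A union bound shows that our supposition has probability at most
$$\binom{N_0}m8^Kn^{-m}\le\Big(\frac{8^4\cdot3N_0}{mn}\Big)^m\le2^{-m}.$$

**Completion.** Suppose $NP\le N_0/10$. More than $N_0$ events occur before the output with probability at most $1/10$, and a correction occurs with probability at most $NP/K^2\le10^{-6}$. Combining these bounds with the two above, the output has at most $K/4$ hits with probability at least $1/2$. By (12), $\mathbb E\|F(\hat x)\|^2>\epsilon$, and this inequality then holds for some fixed choice of coefficients. Consequently
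$$N>\frac{N_0}{10P}\ge\frac{c\,\nu^2nK}{\epsilon(2+\ln n)}.$$
Substituting the choices of $n$ and $K$ proves the claim. ∎
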